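\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Ob}{\mathcal O}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Exploration of Rough Landscapes:\\ Correlated Noise Destroys Sinai Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise is injected into gradient descent so that it can move between local minima. On a one-dimensional landscape with random slopes, uncorrelated noise does this very poorly: at every noise level, the process only travels a distance of order $(\log t)^2$ in time $t$. This is known as Sinai localization. We prove that correlating the noise can remove it. If gradient descent is perturbed by a fractional Brownian motion with Hurst parameter $H>2/3$, and the noise level exceeds a constant, then almost surely the trajectory equals a deterministic positive multiple of the noise, up to an error $O(t^{H-\kappa})$. It therefore travels a distance of order $t^H$, although the barriers on its way grow without bound. The result holds in continuous time and for the algorithm fPGD, and it fails for every $H\le 2/3$. As a consequence, positively correlated noise finds in polynomial time loss values for which Langevin dynamics at a fixed temperature needs exponential time. The proof is a multiscale analysis that does not use a Markov property. It rests on a second new result: for every $H>1/2$, a barrier of any fixed height becomes transparent at large scales.
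\end{abstract}

\section{Introduction}

Perturbed gradient descent (PGD) adds independent Gaussian noise to its iterates in order to leave regions where the gradient is uninformative~\cite{jin}. Lucchi, Proske, Orvieto, Bach and Kersting~\cite{lucchi} asked which type of noise explores a landscape best. They proposed the method fPGD, whose perturbations are the increments of a fractional Brownian motion (fBM) with Hurst parameter $H$, and they measured exploration by the expected supremum of the process. For quadratic losses and a unit time horizon they obtained the order $H^{-1/2}$, which favors anticorrelated noise. They noted that no benefit of positive correlations was known, and they left more complex objectives open.

Exploration matters most when the horizon is long and there are many minima, separated by barriers of all sizes. The standard model of this situation is a one-dimensional loss whose slope is a centered random field with short-range dependence. At large scales such a loss looks like a Brownian path, so that traveling a distance $\ell$ requires crossing a barrier of height $\sqrt\ell$. With uncorrelated noise this takes a time exponential in $\sqrt \ell$, and the process is confined to distances of order $(\log t)^2$~\cite{sinai,brox,schumacher}. Raising the noise level only changes the constant.

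\paragraph{Contribution.} We ask: \textit{can the correlation of the noise achieve what no fixed noise level can?} We show that it can. For $H>2/3$ and a noise level $\sigma\ge\sigma_0(H)$, we prove that
\[
X_t=\mu\sigma B^H_t+O(t^{H-\kappa})\qquad\text{almost surely,}
\]
with a deterministic $\mu>0$ (Theorem~\ref{th:main}). This gives the long-time asymptotics of the expected supremum on a landscape with infinitely many minima, and an exponential speed-up in the search for low loss values (Corollary~\ref{cor}). We also show that the threshold $2/3$ is exact (Theorem~\ref{th:sharp}). The main difficulty is that a random landscape contains traps of arbitrary strength, however large $\sigma$ is. We overcome it with a non-perturbative result for a single barrier, valid for all $H>1/2$ (Theorem~\ref{th:barrier}).

\section{Related work}

\paragraph{Noise injection.} Anticorrelated perturbations were studied in~\cite{orvieto}, and their effect along a manifold of minimizers is described in~\cite{shalova}. Escape from a single well under fractional noise was examined numerically in~\cite{sliusarenko,lucchi}. These works do not consider barriers whose height grows with the horizon.

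\paragraph{Random environments.} The $(\log t)^2$ law is due to Sinai~\cite{sinai} for random walks and to Brox and Schumacher~\cite{brox,schumacher} for diffusions. The results closest to ours are those of Bricmont and Kupiainen~\cite{bk} and Sznitman and Zeitouni~\cite{sz}. They prove that weak isotropic disorder preserves the diffusive behavior of a Markov process in dimension $d\ge3$. We borrow their overall strategy, an induction over scales that tracks both the typical error and the strength of rare traps. Their estimates rely on transition kernels and on transience, and we have neither. The use of one-dimensional monotonicity in a multiscale argument appears in~\cite{bht}.

\paragraph{Equations driven by fractional noise.} There are well-developed theories of ergodicity under a confining drift~\cite{hairer}, of averaging in slow--fast systems~\cite{hairerli}, and of irregular drifts on bounded time intervals~\cite{cg,bg}. In physics, fractional noise has been simulated in periodic potentials~\cite{ai} and, together with a memory friction, in stationary random potentials~\cite{goychuk}. We are not aware of an earlier limit theorem for Sinai's model driven by fBM with $H\neq1/2$.

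\section{Background}

\paragraph{Fractional Brownian motion.} We write $B=B^H$ for the centered Gaussian process with $B_0=0$ and $E|B_t-B_s|^2=|t-s|^{2H}$. For $H>1/2$ we use the representation~\cite{mvn}
\begin{equation}\label{eq:mvn}
B_t-B_s=c_H\int_{\R}\Big(\int_s^t(u-r)_+^{H-3/2}\,du\Big)dW_r ,
\end{equation}
where $W$ is a two-sided Brownian motion. The increments of $W$ before time $t$ generate $\F_t$. The kernel in~\eqref{eq:mvn} is nonnegative, which we use throughout.

\paragraph{Dynamics and discretization.} Let $f:\R\to\R$ have an $L$-Lipschitz derivative. Fix $\sigma>0$ and a step size $0\le\eta\le\min(1,1/L)$. We study
\begin{equation}\label{eq:X}
X_t=-\int_0^tf'(X_{[s]})\,ds+\sigma B_t ,
\end{equation}
where $[s]=\eta\lfloor s/\eta\rfloor$ if $\eta>0$ and $[s]=s$ if $\eta=0$. For $\eta=0$ this is the fractional SDE. For $\eta>0$ the points $X_{i\eta}$ are the iterates of fPGD. Our theorems cover both cases.

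\paragraph{Rough landscapes.} The loss is random and independent of the noise. We write $\mathbf P$ for its law, $P$ for the law of the noise, and $\mathbb P=\mathbf P\otimes P$. The corresponding expectations are $\mathbf E$, $E$ and $\mathbb E$.

\begin{definition}
A random function $f$ is a \textbf{rough landscape} if
(i) $f'$ is stationary, $L$-Lipschitz and bounded by $1$;
(ii) the restrictions of $f'$ to any two sets at distance at least $1$ are independent;
(iii) $x\mapsto-f'(-x)$ has the same law as $f'$.
\end{definition}

Condition (iii) says that there is no preferred direction. It excludes the ratchet currents that correlated noise produces in asymmetric potentials~\cite{ai}.

\begin{example}[A Sinai landscape]\label{ex}
Take a unit Poisson process on $\R\times\R_+$. Give its points independent marks with density proportional to $(1-z^2)_+^4$. Let $\zeta(x)$ be the mark of the lowest point in $[x-\frac14,x+\frac14]\times\R_+$, and put $f'(x)=2\int_{x-1/4}^{x+1/4}\zeta$ and $f(0)=0$. This is a rough landscape with $L=4$. The covariance of $f'$ is nonnegative and compactly supported, so $\ell^{-1/2}f(\ell\,\cdot)$ converges in law to a nondegenerate two-sided Brownian motion.
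\end{example}

\section{Analysis}

\subsection{Preliminaries}

A heuristic computation locates the threshold. On an interval of length $\ell$, the average slope of the landscape has order $\ell^{-1/2}$. The noise crosses this interval in time $\ell^{1/H}$, so its average velocity is $\ell^{1-1/H}$. The noise dominates at large scales exactly when $H>2/3$. This is a version of the Harris criterion~\cite{harris}.

The computation ignores rare regions. A deep trap acts for a long time like a reflecting wall, and a wall displaces the process by an amount of order $t^H$, as much as the noise itself. We therefore begin with a single trap. The proofs of the three theorems are in Appendix~\ref{app}.

\subsection{A single barrier}

\begin{theorem}[Barriers become transparent]\label{th:barrier}
For every $H\in(\frac12,1)$ there is $\kappa>0$ with the following property. If $f$ is deterministic, $f'$ has compact support and $\sigma>0$, then for all large $t$,
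\[
P\Big(\sup_{s\le t}|X_s-\sigma B_s|>t^{H-\kappa}\Big)\le t^{-\kappa}.
\]
\end{theorem}

There is no smallness assumption, and $\kappa$ does not depend on the barrier. The statement is false for $H=\frac12$, where a step in $f$ survives in the scaling limit and produces a skew Brownian motion~\cite{legall}.

The proof has two parts. First, the noise has many times at which it lies above its past and below its future. At such times the barrier needs to be crossed only once, and this makes the crossing probability grow with the scale until it reaches a constant (Lemma~\ref{lem:open}). Second, consider the sum of the noise increments collected while $X$ is to the right of the barrier. This sum is at most of order $t^H$, because it is bounded by the displacement of $X$. Since the increments are positively correlated, each visit to the barrier contributes to its mean at every scale. The two facts are compatible only if visits are rare (Lemma~\ref{lem:transp}).

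\subsection{Rough landscapes}

\begin{theorem}[Delocalization]\label{th:main}
For every $H\in(\frac23,1)$ there are $\sigma_0,\kappa>0$, depending only on $H$, with the following property. For every rough landscape and every $\sigma\ge\sigma_0$, there is a deterministic $\mu\in[\frac12,2]$ such that, as $t\to\infty$,
\[
\sup_{s\le t}|X_s-\mu\sigma B_s|=O(t^{H-\kappa})\qquad\mathbb P\text{-almost surely and in }L^1(\mathbb P).
\]
Moreover, $\mu\to1$ as $\sigma\to\infty$.
\end{theorem}

In particular, for almost every landscape, $(t^{-H}X_{ts})_{s\ge0}$ converges in law to $\mu\sigma B$. The range of $H$ cannot be enlarged.

\begin{theorem}[Sharpness]\label{th:sharp}
Consider the landscape of Example~\ref{ex}, any $H\in(0,\frac23]$ and any $\sigma>0$. There is no $\mu\ne0$ for which $t^{-H}\sup_{s\le t}|X_s-\mu\sigma B_s|\to0$ in $\mathbb P$-probability.
\end{theorem}

\begin{corollary}[Exploration ability]\label{cor}
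Under the assumptions of Theorem~\ref{th:main},
\[
\mathbb E\Big[\sup_{s\le t}|X_s|\Big]=\mu\sigma\,E\Big[\sup_{s\le1}|B_s|\Big]\,t^H+O(t^{H-\kappa}).
\]
For the landscape of Example~\ref{ex}, $t^{-H/2}\min_{s\le t}f(X_s)$ converges in law to a strictly negative random variable.
\end{corollary}

\begin{proof}
The first claim follows from the $L^1$ bound and self-similarity. For the second, the rescaled landscape and the rescaled range of $X$ converge jointly to a two-sided Brownian motion and an independent copy of $\mu\sigma B([0,1])$. This interval almost surely contains $0$ in its interior, so the minimum of the Brownian motion over it is negative.
\end{proof}

\begin{remark}[Exponential speed-up]
On Example~\ref{ex}, fPGD thus visits a point with loss below $-h$ in a time of order $h^{2/H}$. For Langevin dynamics ($H=\frac12$, $\eta=0$) with any fixed $\sigma$, Sinai localization limits the best loss seen by time $t$ to order $-\log t$, so the time needed is exponential in $h$. The comparison concerns the best point visited, since neither process converges.
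\end{remark}

\section{Conclusion}

On rough landscapes and long horizons, positive correlations change the range of gradient descent from logarithmic to polynomial. For $H>\frac23$ and a sufficient constant noise level, the only effect of the landscape at large scales is the factor $\mu$. Several questions remain open. We do not know whether the condition $\sigma\ge\sigma_0$ can be removed or whether there is a phase transition in $\sigma$. Theorem~\ref{th:sharp} rules out the behavior of Theorem~\ref{th:main} for $H\le\frac23$, but it does not prove localization there. Finally, our results apply to separable losses coordinate by coordinate, while general losses in higher dimension would need a substitute for monotonicity.

\begin{thebibliography}{99}\small
\bibitem{ai} B.-Q. Ai, Y.-F. He, and W.-R. Zhong. Transport in periodic potentials induced by fractional Gaussian noise. arXiv:1012.2914, 2010.
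\bibitem{bht} O. Blondel, M. Hil\'ario, and A. Teixeira. Random walks on dynamical random environments with nonuniform mixing. \emph{Ann. Probab.}, 48, 2020.
\bibitem{bk} J. Bricmont and A. Kupiainen. Random walks in asymmetric random environments. \emph{Comm. Math. Phys.}, 142, 1991.
\bibitem{brox} T. Brox. A one-dimensional diffusion process in a Wiener medium. \emph{Ann. Probab.}, 14, 1986.
\bibitem{bg} O. Butkovsky and S. Gallay. Weak existence for SDEs with singular drifts and fractional Brownian or L\'evy noises beyond the subcritical regime. arXiv:2311.12013, 2023.
\bibitem{cg} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.}, 126, 2016.
\bibitem{ccfs} J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer. Finite-size scaling and correlation lengths for disordered systems. \emph{Phys. Rev. Lett.}, 57, 1986.
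\bibitem{goychuk} I. Goychuk. Viscoelastic subdiffusion in a random Gaussian environment. arXiv:1712.05238, 2017.
\bibitem{hairer} M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. \emph{Ann. Probab.}, 33, 2005.
\bibitem{hairerli} M. Hairer and X.-M. Li. Averaging dynamics driven by fractional Brownian motion. \emph{Ann. Probab.}, 48, 2020.
\bibitem{harris} A. B. Harris. Effect of random defects on the critical behaviour of Ising models. \emph{J. Phys. C}, 7, 1974.
\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{J. ACM}, 68, 2021.
\bibitem{legall} J.-F. Le Gall. One-dimensional stochastic differential equations involving the local times of the unknown process. In \emph{Lecture Notes in Math.} 1095, Springer, 1984.
\bibitem{lucchi} A. Lucchi, F. Proske, A. Orvieto, F. Bach, and H. Kersting. On the theoretical properties of noise correlation in stochastic optimization. In \emph{NeurIPS}, 2022.
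\bibitem{mvn} B. Mandelbrot and J. Van Ness. Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.}, 10, 1968.
\bibitem{molchan} G. M. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.}, 205, 1999.
\bibitem{nvv} I. Norros, E. Valkeila, and J. Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli}, 5, 1999.
\bibitem{orvieto} A. Orvieto, H. Kersting, F. Proske, F. Bach, and A. Lucchi. Anticorrelated noise injection for improved generalization. In \emph{ICML}, 2022.
\bibitem{peres} Y. Peres. Points of increase for random walks. \emph{Israel J. Math.}, 95, 1996.
\bibitem{schumacher} S. Schumacher. Diffusions with random coefficients. \emph{Contemp. Math.}, 41, 1985.
\bibitem{shalova} A. Shalova, A. Schlichting, and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
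\bibitem{sinai} Ya. G. Sinai. The limiting behavior of a one-dimensional random walk in a random medium. \emph{Theory Probab. Appl.}, 27, 1982.
\bibitem{sliusarenko} O. Sliusarenko, V. Gonchar, A. Chechkin, I. Sokolov, and R. Metzler. Kramers-like escape driven by fractional Gaussian noise. \emph{Phys. Rev. E}, 81, 2010.
\bibitem{sz} A.-S. Sznitman and O. Zeitouni. An invariance principle for isotropic diffusions in random environment. \emph{Invent. Math.}, 164, 2006.
\bibitem{taqqu} M. S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete}, 31, 1975.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\section{Analysis}\label{app}

\subsection{Preliminaries}

Until Section~\ref{app:sharp} we assume $H>\frac12$. The constants $c,C>0$ depend only on $H$, and $\mu$ always lies in $[\frac12,2]$. Given a large parameter $n$, an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-n^c}$. An event is \emph{negligible} if its probability is $O(n^{-K})$ for every $K$. Gaussian tail bounds for oscillations of $B$ are used without comment.

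\paragraph{The flow.} Let $t_*=\eta\lceil1/\eta\rceil\in[1,2]$, or $t_*=1$ if $\eta=0$. Divide time by $t_*$ and space by $\sigma t_*^H$. Then~\eqref{eq:X} becomes $dX_t=b(X_{[t]})dt+dB_t$, and the integers are grid times. For a rough landscape and $\sigma\ge2$, we have $|b|\le2/\sigma\le 1$ and the range of dependence is at most $1$. We call a function \emph{admissible} if it satisfies the same supremum and Lipschitz bounds as $b$.

Let $\phi_{s,t}(x)$ be the solution started from $x$ at an integer time $s$, and let $\phi_t=\phi_{0,t}$. It depends on the noise only through its increments on $[s,t]$. Until it leaves an interval, it depends only on the restriction of $b$ to that interval. Since $\eta L\le1$, the flow is \emph{monotone}: it is nondecreasing in $x$, in $b$, and under the addition of a nondecreasing function to $B$.

Working \emph{in units of $t$} means dividing time by $t$ and space by $t^H$. This preserves the law of $B$ and the properties of the flow just listed. The intervals $[i,i+1]$ in these units are called \emph{blocks}. We only ever restart the flow at times that are integers before such a change of units. Define
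\[
\Delta^\mu_t(x)=t^{-H}\sup_{s\le t}|\phi_s(x)-x-\mu B_s|,\qquad D_t(x)=t^{-H}\sup_{s\le t}|\phi_s(x)-x| .
\]
We call $x+\mu B$ the \emph{free path}. By monotonicity, a bound on $\Delta_t^\mu$ or $D_t$ on a grid of mesh $\delta t^H$ extends to the points in between, at an additive cost $\delta$.

\paragraph{Crossings.} A functional of $W$ is \emph{increasing} if adding a nonnegative drift to $W$ does not decrease it. Square-integrable increasing functionals are positively correlated, also conditionally on $\F_t$. This is the FKG inequality for independent variables, applied to the increments of $W$ over finer and finer partitions. For $x\le y$ put
\[
q(x\to y;S)=\max_{t\in\Z\cap[0,S]}P(\phi_t(x)\ge y).
\]
For $x>y$ use the event $\phi_t(x)\le y$ instead. By~\eqref{eq:mvn}, monotonicity and FKG, whenever $y$ lies between $x$ and $z$,
\begin{equation}\label{eq:glue}
q(x\to z;S+S')\ge q(x\to y;S)\,q(y\to z;S').
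\end{equation}

\paragraph{Memory.} For $R\ge1$, the part of $W$ before time $i-R$ contributes to the block $[i,i+1]$ the smooth drift
\[
\pi_i(s)=c_H\int_{-\infty}^{i-R}(i+s-r)^{H-3/2}dW_r,\qquad s\in[0,1].
\]
The variables $R^{1-H}\sup|\pi_i|$ and $R^{2-H}\sup|\pi_i'|$ have uniformly Gaussian tails. Write $\|\psi\|=\sup|\psi|+\sup|\psi'|$. Let $F$ be a bounded functional of the noise on $[0,1]$, and let $F_i$ be its shift to $[i,i+1]$. Then $E[F_i\mid\F_{i-R}]=G(\pi_i)$, where $G(\psi)$ is the mean of $F$ when $\pi_0$ is replaced by $\psi$. Part (c) of the next lemma is a quantitative form of Taqqu's reduction principle~\cite{taqqu}.

\begin{lemma}[Memory]\label{lem:mem}\leavevmode
\begin{enumerate}
\item[(a)] If $F=1_A$, then $G(\psi)\le CP(A)^{1/2}e^{C\|\psi\|^2}$. For each $K$ there is $c_K>0$ such that $G(\psi)\ge c_K$ whenever $P(A)\ge1/K$ and $\|\psi\|\le K$.
\item[(b)] If $F=1_A$ and $P(A)\le n^{-2}$, then $\sum_{i<n}F_i\le n^{1/8}$ w.o.p.
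\item[(c)] Let $H>\frac23$, $|F|\le1$ and $F(-B)=-F(B)$. There is a deterministic $\nu=\nu(F,n)$ with $|\nu|\le C$ such that $\max_{j\le n}|\sum_{i<j}F_i-\nu B_j|\le n^{H-c}$ w.o.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\psi$ linearly to $[-1,0]$ with $\psi(-1)=0$. Let $h_\psi$ be a suitable constant times the fractional integral of order $\frac32-H$ of $\psi'$ on $[-1,1]$. By the semigroup property of fractional integrals, adding the drift $h_\psi$ to $W$ adds the drift $\psi$ to $B$ on $[0,1]$. The map $\psi\mapsto h_\psi$ is linear and $\|h_\psi\|_{L^2}\le C\|\psi\|$.

(a) The Cameron--Martin formula and the Cauchy--Schwarz inequality give $G(\psi)\le G(\tilde\psi)^{1/2}e^{C\|\psi-\tilde\psi\|^2}$ for all $\psi,\tilde\psi$. We have $EG(\pi_0)=P(A)$ and $E\|\pi_0\|\le C$. By Markov's inequality, some $\tilde\psi$ with $\|\tilde\psi\|\le C$ has $G(\tilde\psi)\le4P(A)$. Since $G(\pi_0)\ge P(A)/2$ with probability at least $P(A)/2$, some $\tilde\psi$ with $\|\tilde\psi\|\le C/P(A)$ has $G(\tilde\psi)\ge P(A)/2$. Both claims follow.

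(b) Take $R=\lceil n^{1/20}\rceil$. Then $\|\pi_i\|\le1$ for all $i<n$ w.o.p. By (a), $F_i1_{\|\pi_i\|\le1}$ has conditional mean at most $C/n$ given $\F_{i-R}$. The sum $\Sigma$ of these variables over a residue class modulo $R+1$ therefore satisfies $Ee^{\Sigma}\le C$. So each of the $R+1$ sums is at most $n^{1/20}$ w.o.p.

(c) Take $R=\lceil n^r\rceil$ with $\frac13<r<2H-1$, and let $\theta>0$ be small. By the Cameron--Martin formula, the $k$-th derivative of $u\mapsto G(u\psi)$ is at most $C\|\psi\|^k$ for $k\le3$. Since $G$ is odd, $G(\psi)=G'(0)\psi+O(\|\psi\|^3)$, where $G'(0)$ is a bounded linear functional. Let $\nu$ be its value on the constant function $1$. As $H-2<3H-3$, w.o.p.
\[
G(\pi_i)=\nu\int_0^1\pi_i+O(n^\theta R^{3H-3})\qquad\text{for all }i<n.
\]
Within a residue class modulo $R+1$, the variables $F_i-G(\pi_i)$ are bounded martingale differences. The variables $B_{i+1}-B_i-\int_0^1\pi_i$ are independent centered Gaussians of variance at most $1$. By Azuma's inequality, the partial sums of both full sequences are $O(n^\theta\sqrt{nR})$ w.o.p. The total error is $O(n^{\theta+(1+r)/2}+n^{\theta+1-3r(1-H)})$, and both exponents are below $H$.
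\end{proof}

\subsection{A single barrier}

For a barrier centered at the origin, define the \emph{gate probability}
\[
g(S)=\min\big\{q(-S^H\to S^H;S),\ q(S^H\to-S^H;S)\big\}.
\]
The next two lemmas hold for any fixed drift $b$. They allow small errors away from the barrier, as needed for Theorem~\ref{th:main}.

\subsubsection{Growth of the gate probability}

We use Molchan's theorem~\cite{molchan}, which states that $P(\sup_{[0,n]}B\le1)=n^{H-1+o(1)}$. Combining persistence with FKG is a device from the study of points of increase~\cite{peres}.

\begin{lemma}\label{lem:open}
There are a power of two $n_*$ and constants $\delta_*,q_*>0$, depending only on $H$, with the following property. Suppose that, in units of an integer $S$, with probability at least $1-\delta_*$ we have $|\phi_t(x)-x-\mu B_t|\le\frac14$ for all $x$ and $t\le n_*$ such that $\frac12\le|x+\mu B_s|\le2n_*+1$ for all $s\le t$. Then $g(n_*S)\ge\min(2g(S),q_*)$.
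\end{lemma}

\begin{proof}
We treat crossings to the right, in units of $S$, and write $n=n_*$. Let $t\le1$ attain $q=q(-1\to1;1)$, and let $A_i=\{\phi_{i,i+t}(-1)\ge1\}$. For $j>i+R$, Lemma~\ref{lem:mem}(a) gives
\[
P(A_i\cap A_j)\le P\big(\|\pi_j\|^2>c\log(1/q)\big)+Cq^{5/4}\le Cq^{5/4},
\]
once $R$ is fixed as a large constant. For $i\in[n/3,2n/3]$ divisible by $R+1$, let
\[
A_i'=\{\phi_{0,i}(-n^H)\ge-1\}\cap A_i\cap\{\phi_{i+t,n}(1)\ge n^H\}.
\]
Each $A_i'$ implies $\phi_n(-n^H)\ge n^H$.

By Molchan's theorem and FKG, uniformly in $m\in[n/4,n]$, the event
\[
\{-\tfrac18\le B\le n\text{ on }[0,m],\ B_m\ge4n^H\}
\]
has probability at least $n^{H-1+o(1)}$. (The constraint $B\le n$ removes a negligible event.) Let $\delta_*$ be half of this lower bound. If the noise after time $i+t$ lies in this event with $m=n-i-t$, then the free path from $1$ stays in $[\frac12,2n+1]$ and ends above $n^H+1$. If the reversed noise $B_i-B_{i-\cdot}$ lies in it with $m=i$, then the free path from $x=-\frac34-\mu B_i\le-n^H$ stays in $[-2n-1,-\frac12]$ and ends at $-\frac34$. By the hypothesis and monotonicity, the first and last events in $A_i'$ each have probability at least $n^{H-1+o(1)}$.

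FKG now gives $\sum_iP(A_i')\ge qn^{2H-1+o(1)}$, and we fix $n$ so that this is at least $3q$. By Bonferroni's inequality, $P(\bigcup A_i')\ge3q-Cn^2q^{5/4}$. This is at least $2q$ when $q$ is below a constant $q_0$. For $q\ge q_0$, a single $A_i'$ has probability at least a constant $q_*$.
\end{proof}

\subsubsection{Transparency}

\begin{lemma}\label{lem:transp}
There is $\kappa_1=\kappa_1(H)\in(0,\frac12)$ with the following property. Let $n$ be a large power of two, $w=n^{H/4}$ and $x\in\R$. Suppose that, in units of some integer,
\begin{enumerate}
\item[(i)] with probability at least $1-n^{-10}$, $\Delta_1^\mu(y)\le1/n$ for all $y$ with $|y|\ge w$ and $|y-x|\le n^H\log^2n$;
\item[(ii)] for each $S\in[n^{1/3},n]$ there is $S'\in[S/n_*,S]$ with $g(S')\ge q_*$.
\end{enumerate}
Then $P(\Delta^\mu_n(x)>n^{-\kappa_1})\le n^{-\kappa_1}$.
\end{lemma}

\begin{proof}
Write $X_t=\phi_t(x)$ and $\xi_s=B_{s+1}-B_s$. Let $\Omega$ be the event that the bound in (i) holds on each of the first $n$ blocks and that $\osc_IB\le|I|^H\log n$ for all dyadic $I\subset[0,n]$ with $|I|\ge1$. Then $P(\Omega^c)\le2n^{-9}$.

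Call the block $[s,s+1]$ a \emph{contact} if $|X_s|<w$. On $\Omega$, comparison with the trajectories from $\pm w$ gives $|X|\le2w$ during a contact. On the other blocks, $X$ follows the increments of $\mu B$ with total error at most $1$. Splitting at the contacts, we obtain
\begin{equation}\label{eq:osc}
\osc_IX\le C(\osc_IB+w)\qquad\text{on $\Omega$, for all such }I.
\end{equation}
In particular, $X$ stays well inside the region $|y-x|\le n^H\log^2n$.

\emph{Step 1: selected intervals.} Consider the dyadic intervals $I=[\tau,\tau+|I|]\subset[0,n]$ with $|I|\ge\sqrt n$. After shifting time and changing units so that $I=[0,1]$, put
\[
\pi_I(t)=c_H\int_{-\infty}^0(t-r)^{H-3/2}dW_r,\qquad Y_I=\int_0^1|\pi_I|+\sup_{[1/2,1]}(|\pi_I|+|\pi_I'|),
\]
and let $V_I=Y_I+\osc_{[0,1]}B$ and $U_I=2(W_{1/4}-W_0)$. Call $I$ \emph{selected} if $Y_I\le K_0$ and $|X_\tau|\le K_0|I|^H$, where $K_0=K_0(H)$ is chosen below. This event belongs to $\F_\tau$.

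Fix a block $[s,s+1]$, and sum $V_I$ over the intervals that contain it. The sum is a seminorm of $W$ with mean at most $C\log n$. By~\eqref{eq:mvn}, adding a drift $h$ to $W$ changes $V_I$ by at most $C\int|h|e_{|I|}$, where
\[
e_m(r)=m^{-1/2}(1+|r-s|/m)^{H-3/2},\qquad \int e_me_{m'}\le C(m/m')^{1-H}\quad(m\le m').
\]
The sum is therefore $C\sqrt{\log n}$-Lipschitz in $h\in L^2$. By Gaussian concentration, it is at most $C\log n$ with probability $1-n^{-3}$. In that case at least half of its terms are bounded by a constant. With~\eqref{eq:osc}, we can now fix $K_0$ so that, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:many}
\text{every contact lies in at least $j_0=\lfloor\tfrac14\log_2n\rfloor$ selected intervals.}
\end{equation}

\emph{Step 2: a selected interval correlates the position with the noise.} We claim that, for every block $[s,s+1]$ in the last eighth of $I$,
\begin{equation}\label{eq:piv}
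E[1_{X_s>w}U_I\mid\F_\tau]\ge c\,1_{I\text{ selected}}-CP(\Omega^c\mid\F_\tau).
\end{equation}
Work in the units in which $I=[0,1]$, where $w$ and the accumulated error are $o(1)$. Let $W^\circ$ be $W$ with its component along $U_I$ removed, so that $W^\circ$ is independent of $U_I$. Then $B=B^\circ+U_I\Theta$, where $\Theta$ is deterministic and nondecreasing, and $\Theta'\ge c$ on $[\frac12,1]$. For fixed $W^\circ$, the indicator in~\eqref{eq:piv} is a nondecreasing function $\chi(u)$ of $u=U_I$. With $\varphi$ the standard normal density,
\begin{equation}\label{eq:chi}
E[\chi(U_I)U_I\mid W^\circ]=\int_0^\infty u\,\big(\chi(u)-\chi(-u)\big)\varphi(u)\,du\ge0 .
\end{equation}

Suppose that $I$ is selected. By (ii), there are $\rho\in[c,1]$ and $t_\pm\le\frac1{16}$ such that the events
\[
A^+=\{\phi_{5/8,\,5/8+t_+}(-\rho)\ge\rho\},\qquad A^-=\{\phi_{3/4,\,3/4+t_-}(\rho)\le-\rho\}
\]
have probability at least $q_*$. Lemma~\ref{lem:mem}(a), applied to $A^-$ given $\F_{11/16}$, yields $P(A^+\cap A^-)\ge c$. Apply it again on $[\frac58,\frac78]$, given $\F_{3/8}$. The memory term of $B^\circ$ is $\pi_I$ plus a smooth Gaussian function independent of $\F_0$. Hence $B^\circ\in A^+\cap A^-$ with probability at least $c$ given $\F_0$. Losing half of this probability, we may also require that $\osc_{[0,1]}B^\circ$ and the $\frac12$-H\"older seminorm of $B^\circ$ on $[\frac12,1]$ are at most a constant $K$. Call the resulting event $\mathcal G$.

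Assume that $\mathcal G$ holds, that $u$ exceeds a large constant $u_0$, and that $B=B^\circ+u\Theta$ lies in $\Omega$. On $[0,\frac12]$ the path $B$ never drops by more than $K$, so $X_{1/2}\ge-K_0-2K-1$. On $[\frac12,1]$ it never drops by more than $K^2/(cu)\le\rho/8$, and it rises by at least $cu/8-K$ over $[\frac12,\frac58]$. If there is no contact in $[\frac12,\frac58]$, this rise gives $X_{5/8}>0$. Otherwise, starting from the last contact gives $X_{5/8}\ge-\rho/4-o(1)$. In both cases $X_{5/8}\ge-\rho$. The increasing event $A^+$ also holds for $B$, so $X$ is carried above $\rho$. It then stays above $\rho/2$ until time $1$, and $\chi(u)=1$.

The same argument with $A^-$ gives $\chi(-u)=0$ if $B^\circ-u\Theta$ lies in $\Omega$. Restricting the integral in~\eqref{eq:chi} to $[u_0,u_0+1]$ proves~\eqref{eq:piv}.

\emph{Step 3: summation over scales.} A block with $X_s>w$ is not a contact. By convexity, on $\Omega$,
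\[
(X_{s+1}-w)_+-(X_s-w)_+\ge1_{X_s>w}(\mu\xi_s-1/n).
\]
Summing over the blocks of $I$ and using~\eqref{eq:osc} gives $\sum_s1_{X_s>w}\xi_s\le C(\osc_IB+w)$. Let $A\in\F_\tau$ be an event on which $Y_I\le K_0$. On $A$, both $E[\osc_IB\mid\F_\tau]$ and $\sum_s|E[\xi_s\mid\F_\tau]|$ are at most $C|I|^H$. With $\tilde\xi_s=\xi_s-E[\xi_s\mid\F_\tau]$, and Cauchy--Schwarz on $\Omega^c$, we get
\begin{equation}\label{eq:tanaka}
\sum_{[s,s+1]\subset I}E[1_{X_s>w}\tilde\xi_s;A]\le C|I|^HP(A)+Cn^{-3}.
\end{equation}

By~\eqref{eq:mvn}, $\tilde\xi_s=\int_\tau^{s+1}k_s\,dW$ with $k_s\ge0$. Suppose that $[s,s+1]$ lies in the last eighth of one of our intervals $I'\subset I$, and that $r$ lies in its first quarter. Then $k_s(r)\ge c|I'|^{H-3/2}$. At most one $I'$ has this property for a given pair $(s,r)$, because $\frac58|I'|\le s-r\le|I'|$. It follows that
\[
\tilde\xi_s-c\sum_{I'}|I'|^{H-1}U_{I'}
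\]
is increasing and conditionally centered, where the sum runs over the $I'$ whose last eighth contains $[s,s+1]$. By FKG, its product with $1_{X_s>w}$ has nonnegative conditional mean. Insert this in~\eqref{eq:tanaka}, and apply~\eqref{eq:piv} to the $|I'|/8$ blocks that belong to each $I'$. We obtain
\begin{equation}\label{eq:carleson}
E\Big[\sum_{I'\subset I\text{ selected}}|I'|^H;A\Big]\le C|I|^HP(A)+Cn^{-3}.
\end{equation}
The same proof works for $I=[0,n]$ with $A$ the whole space, because $EY_I\le C$.

\emph{Step 4: iteration.} The \emph{generation} of a selected interval is the number of selected intervals that contain it, itself included. It is $\F_\tau$-measurable. Let $\Sigma_j$ be the expected sum of $|I|^H$ over the selected intervals of generation at least $j$. Then $\Sigma_1\le Cn^H$. Apply~\eqref{eq:carleson} with $A=\{I\text{ is selected and has generation }j\}$ and sum over $I$. This gives
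\[
\Sigma_j\le C(\Sigma_j-\Sigma_{j+1})+1,
\]
and hence $\Sigma_{j_0}\le(1-1/C)^{j_0-1}\Sigma_1+1\le Cn^{H-c}$. On the event~\eqref{eq:many}, the intervals of generation $j_0$ cover all contacts. If $\Omega$ also holds, then~\eqref{eq:osc} gives
\[
\sup_{t\le n}|X_t-x-\mu B_t|\le1+C\log n\sum_{I\text{ of generation }j_0}|I|^H .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
Take $\mu=1$. Outside the support of $b$, the flow follows the free path exactly. So the hypothesis of Lemma~\ref{lem:open} holds for all $S$ beyond some integer $S_0$. As $b$ is bounded, $g(S_0)>0$. Hence $g(S_0n_*^i)\ge q_*$ for all large $i$. For large $n$, Lemma~\ref{lem:transp} therefore applies in units of $n$. It gives the claim at the times $n^2$, which are the powers of four. Other times follow by rounding up and decreasing $\kappa$.
\end{proof}

\subsection{Rough landscapes}

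In this subsection $H>\frac23$, and $\mathbf P$ is the law of a rough landscape.

\subsubsection{Averaging of small errors}

The next lemma says that errors of size $\delta$ on $n$ consecutive blocks add up to much less than $\delta n^H$, once $\mu$ is adjusted.

\begin{lemma}\label{lem:avg}
There is $\kappa_0=\kappa_0(H)\in(0,\frac1{10})$ with the following property. Let $n$ be large, $\varepsilon=n^{-4}$ and $0<\delta\le n^{-5}$, and work in units of a multiple of $n^4$. There is a deterministic $\hat\mu$ with $|\hat\mu-\mu|\le C\delta$ and, for each $x$, an event $\mathcal A(x)$ which holds w.o.p.\ under $\mathbb P$ and depends on $b$ only through its restriction to $[x-n,x+n]$. For every admissible $b$, on $\mathcal A(x)$, if
\begin{align}
\sup_{t\le1}|\phi_{i,i+t}(y)-y-\mu(B_{i+t}-B_i)|&\le\delta,\label{eq:long}\\
|\phi_{i+1-\varepsilon,i+1}(y)-y-\mu(B_{i+1}-B_{i+1-\varepsilon})|&\le\delta/n\label{eq:short}
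\end{align}
for all $0\le i<n$ and $|y-x|\le n$, then $\Delta_n^{\hat\mu}(x)\le\delta n^{-2\kappa_0}$.
\end{lemma}

\begin{proof}
Let $\theta>0$ be small. Put
\[
e_i(y)=\phi_{i,i+1-\varepsilon}(y)-y-\mu(B_{i+1-\varepsilon}-B_i)
\]
if, on $[i,i+1-\varepsilon]$, the trajectory from $y$ stays within $\delta$ of its free path and $\osc B\le n^\theta$. Otherwise put $e_i(y)=0$. Then $|e_i(y)|\le\delta$, and $e_i(y)$ depends on $b$ only within distance $3n^\theta$ of $y$.

\emph{Along the free path.} By stationarity, $F_i=\mathbf Ee_i(y)/\delta$ does not depend on $y$. By the symmetry of the landscape, it is odd in $B$. Let $\nu$ be given by Lemma~\ref{lem:mem}(c), and set $\hat\mu=\mu+\delta\nu$.

Partition $\R$ into intervals of length $7n^\theta$. Given $\F_i$, the variable $B_j$ is Gaussian with variance $c(j-i)^{2H}$. So the conditional mean number of later visits of $(x+\mu B_j)_{j<n}$ to a given interval is at most $Cn^{1-H+\theta}$. The $k$-th moment of the number of visits is thus at most $k!(Cn^{1-H+\theta})^k$. W.o.p., no interval is visited more than $n^{1-H+2\theta}$ times.

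Now fix $B$, and group the terms $e_i(x+\mu B_i)-\delta F_i$ by the interval that contains $x+\mu B_i$. The groups are centered, and those of equal parity are independent. By Hoeffding's inequality, all partial sums are $O(\delta n^{1-H/2+2\theta})$ w.o.p. Since $1-H/2<H$, we conclude that w.o.p.
\begin{equation}\label{eq:freesum}
\max_{j\le n}\Big|\sum_{i<j}e_i(x+\mu B_i)-\delta\nu B_j\Big|\le\delta n^{H-c}.
\end{equation}

\emph{Removing the feedback.} Define two sequences by $Z_0^\pm=x$ and
\[
Z^\pm_{i+1}=Z^\pm_i+\mu(B_{i+1}-B_i)+e_i(Z_i^\pm)\pm\delta/n .
\]
Let $\Psi_i$ be a rescaled copy of a fixed smooth function, which rises from $0$ to $\varepsilon^H$ on $[i+1-\varepsilon,i+1]$ and is constant elsewhere. The squared Cameron--Martin norm of a function $\Psi$ for two-sided fBM is $c\int|z|^{2H-1}|\widehat{\Psi'}(z)|^2dz\le C\|\Psi'\|_{W^{1,2}}^2$. Computing in units of $\varepsilon$, we see that $\sum a_i\Psi_i$ has squared norm at most $C\sum a_i^2$. By duality, the covariance $c_0^2\sum\Psi_i\otimes\Psi_i$ is dominated by that of $B$ for some $c_0=c_0(H)>0$. We may thus write
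\[
B=B'+c_0\sum_{i<n}u_i\Psi_i ,
\]
where the $u_i$ are independent standard normals, independent of $B'$.

Fix a sign. Put $a_i=(e_i(Z^\pm_i)\pm\delta/n)/(\mu\varepsilon^H)$ and $\tilde B=B+\sum a_i\Psi_i$. Then $Z_j^\pm=x+\mu\tilde B_j$. The functions $e_i$ are the same for $B$, $B'$ and $\tilde B$. Given $(b,B')$, the coefficient $a_i$ is therefore a function of $u_0,\dots,u_{i-1}$, and $\sum a_i^2\le C/n$. Girsanov's formula for the $u_i$ and Cauchy--Schwarz give
\[
\mathbb P\big((b,\tilde B)\in A\big)\le2\,\mathbb P\big((b,B)\in A\big)^{1/2}\qquad\text{for every event }A.
\]
So~\eqref{eq:freesum} also holds for $\tilde B$ w.o.p. As $|\tilde B_j-B_j|\le4n\delta\le1$, we obtain w.o.p.
\begin{equation}\label{eq:Z}
\max_{j\le n}|Z_j^\pm-x-\hat\mu B_j|\le2\delta n^{H-c}.
\end{equation}

Let $\mathcal A(x)$ be the event that~\eqref{eq:Z} holds for both signs, that $\osc B\le n^\theta$ on each block, and that $\sup_{[0,n]}|B|\le n/8$. It has the required locality. On this event,~\eqref{eq:long},~\eqref{eq:short} and monotonicity give $Z_j^-\le\phi_j(x)\le Z_j^+$ by induction on $j$. Times inside a block add an error of at most $C\delta n^\theta$.
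\end{proof}

\subsubsection{The induction hypothesis}

We fix the following parameters, in this order and depending only on $H$: a large integer $\Lambda$;
\[
c_1=\frac{\log2}{5\log n_*},\qquad \lambda_0=\frac{16}{c_1},\qquad M=100+10C_1\lambda_0,\qquad a=\frac1{2M},
\]
with $C_1=C_1(H)$ from~\eqref{eq:cost}; and a small $\beta>0$. Finally, $n_0$ is any sufficiently large power of two. Let $n_{k+1}$ be the power of two in $[n_k^{1+a},2n_k^{1+a})$, and set
\[
N_k=n_k^\Lambda,\quad T_0=n_0^5,\quad T_{k+1}=N_kT_k,\quad p_k=N_k^{-M},\quad\lambda_{k+1}=\lambda_k(1-1/\log n_k).
\]
Then $\lambda_k\ge\lambda_0/2$, and $2T_{k+1}\le n_k^{K_1}$ with $K_1=6+\Lambda(1+1/a)$. From now on we drop the index $k$ and mark level $k+1$ by a prime. Put $t_j=Tn^j$ for $j\in\Z$, so that $T'=t_\Lambda$.

A \emph{box} is an interval $[iT^H,(i+1)T^H)$. If $J$ is a union of consecutive boxes, $|J|$ denotes their number, and $J^{(r)}$ is $J$ enlarged by $r$ boxes on each side. Each box will be declared good or bad.

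Link two bad boxes if fewer than $20$ boxes lie between them. The convex hulls of the resulting classes are the \emph{clusters}. We call $J$ a \emph{chain} if its first and last boxes are bad, it contains no $20$ consecutive good boxes, and the two boxes on either side of it are good. Every finite cluster is a chain. The \emph{weight} of $J$ is $\omega(J)=\max(1,|J|/320)$.

If $J^{(1)}$ has endpoints $x$ and $y$, the \emph{cost} of $J$ is
\[
\gamma(J)=\sup\Big[-\log\min\big\{q(x\to y;(|J|+2)T),\ q(y\to x;(|J|+2)T)\big\}\Big].
\]
The supremum is over the admissible drifts that agree with $b$ on $J^{(5)}$. By monotonicity it is attained at the smallest or the largest of them, so $\gamma(J)$ is measurable.

The hypothesis at level $k$ is that there are a deterministic $\mu=\mu_k$ with $|\mu_k-1|\le\sum_{i<k}n_i^{-9}$ and a rule that classifies each box $Q$ from the restriction of $b$ to $Q^{(2)}$, such that the following hold.
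\begin{enumerate}
\item[(H1)] For every admissible $b$, every $x$ in a good box and $-5\le j\le-1$, we have $P(\Delta^\mu_{t_j}(x)>n^{-10})\le e^{-\log^2n}$.
\item[(H2)] $\mathbb P(D_{T/n}(0)>v)\le e^{-v^\beta}$ for all $v\ge n^4$.
\item[(H3)] All clusters are a.s.\ finite, and $\mathbf E[e^{\lambda\gamma(J)};J\text{ is a chain}]\le p^{\omega(J)}$ for every $J$.
\end{enumerate}
Summing (H3) over the $J$ that contain a given box shows that the box is bad with probability at most $Cp$.

If $\sigma\ge\sigma_0=2n_0^{15}$, then $|b|\le n_0^{-15}$. The hypothesis then holds at level $0$, with $\mu_0=1$ and all boxes good.

\subsubsection{The induction step}

\paragraph{Step 1: motion away from obstacles.} For $-5\le j\le\Lambda-2$, let $\delta_j=2n^{-10-\kappa_0(j+1)_+}$. Put $\mu^{(j)}=\mu$ for $j<0$. For $j\ge0$, let $\mu^{(j)}$ and $\mathcal A_j(x)$ be given by Lemma~\ref{lem:avg} in units of $t_{j-1}$, with parameters $\mu^{(j-1)}$ and $\delta_{j-1}$. Set $\mu'=\mu^{(\Lambda-2)}$. Then $|\mu^{(i)}-\mu^{(j)}|\le C\delta_j$ for $i\ge j$. In particular $|\mu'-\mu|\le n^{-9}$.

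For $0\le j\le\Lambda-2$, partition $\R$ into \emph{cells of index $j$}, each of length $nt_j^H$. Let $e^{-n^c}$ be the failure probability in Lemma~\ref{lem:avg}. Call a cell \emph{atypical} if it contains a point $x\in\frac12\delta_jt_j^H\Z$ with $P(\mathcal A_j(x)^c)>e^{-n^c/2}$. This depends only on $b$ in the cell and its two neighbors. By Markov's inequality, each cell is typical w.o.p. Let $\Ob_j$ be the union of the bad boxes and the atypical cells of index at most $j$.

Fix an admissible $b$ and an interval $U$ whose length is at most $T^H$ times a fixed power of $n$. We claim that, outside a negligible event,
\begin{equation}\label{eq:acc0}
\Delta_{t_j}^{\mu^{(j)}}(x)\le\delta_j\qquad\text{for all }x\in U\text{ with }\dist(x,\Ob_j)\ge nt_j^H .
\end{equation}
For $j<0$, this is (H1) on a grid. To pass from $j\ge-1$ to $j+1$, apply Lemma~\ref{lem:avg} at the two grid points next to $x$. They lie in typical cells, and the points $y$ in the lemma are at distance at least $nt_j^H$ from $\Ob_j$. The claim for $j$, with a larger $U$ and a union bound over blocks, gives~\eqref{eq:long}. W.o.p.\ the noise oscillates by at most $n^{1/2}\varepsilon^H$ on each interval $[i+1-\varepsilon,i+1]$. The claim for $j-4$ then bounds the left side of~\eqref{eq:short} by
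\[
C\delta_{j-4}\,n^{1/2-4H}\le C\delta_j\,n^{4\kappa_0+1/2-4H}\le\delta_j/n .
\]
The lemma gives the bound $\delta_jn^{-2\kappa_0}\le\delta_{j+1}/2$ at the grid points, which proves the claim.

Replacing $\mu^{(j)}$ by $\mu'$, we get, outside a negligible event,
\begin{equation}\label{eq:acc}
\Delta_{t_j}^{\mu'}(x)\le n^{-9-\kappa_0j_+}\qquad\text{for all }x\in U\text{ with }\dist(x,\Ob_j)\ge nt_j^H .
\end{equation}
Adding the errors of at most $n^3$ blocks gives, again outside a negligible event,
\begin{equation}\label{eq:free}
|\phi_t(x)-x-\mu'B_t|\le t_j^H\quad\text{if }x\in U,\ t\le n^3t_j\text{ and }\inf_{s\le t}\dist(x+\mu'B_s,\Ob_j)\ge2nt_j^H .
\end{equation}

\paragraph{Step 2: proof of (H2) at the next level.} We show, by induction over the powers of two $t\in[T,T']$, that
\begin{equation}\label{eq:speed}
\mathbb P(D_t(0)>v)\le e^{-v^\beta}\qquad\text{for all }v\ge n^4 .
\end{equation}
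For $v\ge2T'$, this follows from $|b|\le1$ and the Gaussian tail of $\sup|B|$. So let $v\le n^{K_1}$. Choose $j\in[-1,\Lambda-2]$ with $m=t/t_j\in[n,n^2]$, and work in units of $t_j$. The bound is already known for $t_j$. Consider the window $|x|\le2vn^2$. The following statements hold w.o.p.\ under $\mathbb P$.
\begin{itemize}
\item No atypical cell meets the window, and $\osc_{[0,m]}B\le n^2$.
\item Each interval $[in^4,(i+1)n^4]$ in the window meets fewer than $n$ bad boxes. Indeed, by finite-range dependence, this fails for a given interval with probability at most $(Cn^4Np)^{n/6}$.
\item The bound~\eqref{eq:acc} for the window fails on at most $m^{1/8}$ of the $m$ blocks, by Lemma~\ref{lem:mem}(b).
\end{itemize}
Boxes have length at most $n$ in these units. Each of the intervals above thus contains a point at distance at least $n^3/4$ from $\Ob_j$. During a run of blocks on which~\eqref{eq:acc} holds, the trajectories from these points move by at most $3n^2$. By monotonicity, any trajectory between them moves by at most $3n^4$.

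Suppose also that $D_1\le vm^{1/4}$ on every block, at every integer point of the window. Then the total displacement is at most $3n^4(m^{1/8}+1)+m^{1/8}(vm^{1/4}+1)<vm^H$. Therefore
\[
\mathbb P(D_t(0)>v)\le e^{-n^c}+5vn^4e^{-v^\beta n^{\beta/4}}.
\]
Here $c$ depends only on $H$. Choosing $\beta<c/K_1$ proves~\eqref{eq:speed}, and the case $t=T'/n'$ gives (H2) at level $k+1$.

We now enlarge the family of atypical cells. A cell of index $\Lambda-2$ is also called atypical if, for some power of two $u\in[T,T'/n^{12}]$, it contains a point $y\in u^H\Z$ with
\begin{equation}\label{eq:fast}
P(D_u(y)>n^4)>\exp(-n^{4\beta}/2).
\end{equation}
As $n^4u^H\le t_{\Lambda-2}^H$, this too depends only on $b$ in the cell and its neighbors. By~\eqref{eq:speed}, each cell is still typical w.o.p., where the exponent in ``w.o.p.'' may from now on depend on $\beta$. Step 1 remains valid for the larger sets $\Ob_j$.

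\paragraph{Step 3: moves and isolated clusters.} Let $T^H\le d\le T'^H$, and define $j(d)$ by $t_{j(d)+2}^H\le d<t_{j(d)+3}^H$. If $|y-x|\le d$ and the segment from $x$ to $y$ is at distance at least $d$ from $\Ob_{j(d)}$, then
\begin{equation}\label{eq:move}
q(x\to y;d^{1/H})\ge c .
\end{equation}
Indeed, by scaling and the full support of fBM, with probability at least $c$ the free path stays within $d/2$ of the segment and is beyond $y$ by $d/4$ at time $\lfloor d^{1/H}\rfloor$. Then~\eqref{eq:free} applies. We call~\eqref{eq:move} a \emph{move of size $d$}.

Call a cluster $\Gamma$ \emph{short} if $|\Gamma|<640$, and \emph{cheap} if $\gamma(\Gamma)\le c_1\log N$. Call it \emph{isolated} if no other cluster and no atypical cell lies within $T'^H/4$ of its center.

Let $\Gamma$ be short and isolated, and measure $g$ from its center. Let $S_0$ be $T$ times a large constant power of two. By~\eqref{eq:glue}, we can join a crossing of $\Gamma^{(1)}$ to $O((S_0/T)^H)$ moves of size $T^H$. The total time is at most $S_0$, so $g(S_0)\ge ce^{-\gamma(\Gamma)}$. For $S_0\le S\le cT'$, the hypothesis of Lemma~\ref{lem:open} follows from~\eqref{eq:free} with $n_*S/t_j\in[n^2,n^3)$. Hence
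\begin{equation}\label{eq:gate}
g(S_0n_*^i)\ge\min\big(c\,2^ie^{-\gamma(\Gamma)},\,q_*\big)\qquad\text{as long as }S_0n_*^i\le cT' .
\end{equation}
Note that $2^i=(n_*^i)^{5c_1}$. If $\Gamma$ is cheap, the right side equals $q_*$ once $S_0n_*^i\ge N^{1/4}T$.

We can now classify the boxes of level $k+1$. \emph{A box $Q'$ is good if $Q'^{(1)}$ meets no atypical cell and at most one cluster, and this cluster, if present, is short and cheap.} This depends only on $b$ in $Q'^{(2)}$.

\paragraph{Step 4: proof of (H1) at the next level.} Let $Q'$ be good, and put $\kappa_2=\kappa_0\kappa_1/4$. We first show that, for every power of two $u\in[N^{3/4}T,T'/n^{12}]$ and every $y$ within $T'^H/2$ of $Q'$,
\begin{equation}\label{eq:weak}
P\big(\Delta_u^{\mu'}(y)>N^{-\kappa_2}\big)\le N^{-\kappa_2}.
\end{equation}
Choose $j$ with $\ell=u/t_j\in[N^{\kappa_0/4},nN^{\kappa_0/4})$. For large $\Lambda$ we have $j\ge\Lambda/2$, the error in~\eqref{eq:acc} is at most $1/\ell$, and $\ell^{H/4}\ge2n$. If no cluster lies within $u^H\log^3\ell$ of $y$, then adding the errors of the $\ell$ blocks gives~\eqref{eq:weak}. Otherwise this cluster is short, cheap and isolated. We then apply Lemma~\ref{lem:transp} around its center, in units of $t_j$ and with $\ell$ in place of $n$. Its hypotheses are~\eqref{eq:acc} and~\eqref{eq:gate}, and its conclusion implies~\eqref{eq:weak}.

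It remains to improve the probability. Let $x\in Q'$ and $t=T'n'^{-i}$ with $1\le i\le5$. Let $m$ be the largest power of two not exceeding $N^{\kappa_2/5}$. For large $\Lambda$, the time $u=t/m$ is allowed in~\eqref{eq:weak}. Work in units of $u$, in the window $|y-x|\le n^{1/2}m^H$. In the original units, its radius is at most $n^{1/2-H}T'^H$.

A grid of mesh $1/m$ in the window has at most $m^2$ points. By~\eqref{eq:weak}, on a given block we have $\Delta_1^{\mu'}\le2/m$ throughout the window, except with probability $m^{-3}$. By Lemma~\ref{lem:mem}(b), w.o.p.\ at most $m^{1/8}$ blocks are exceptional. Since the cells are typical,~\eqref{eq:fast} fails, so w.o.p.\ $D_1\le n^4+1$ on all blocks throughout the window. Also, w.o.p., $B$ oscillates by at most $n$ on each block and by at most $n^{1/4}m^H$ on $[0,m]$.

On these events the trajectory from $x$ stays in the window, and its total error is at most $2+2n^4m^{1/8}\le m^{1/4}$. For large $\Lambda$ we have $m\ge n^{80}$, so $\Delta_t^{\mu'}(x)\le m^{-1/4}\le n'^{-10}$ w.o.p. This is (H1) at level $k+1$.

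\paragraph{Step 5: proof of (H3) at the next level.} A box of level $k+1$ is bad with probability at most $CNp$. By finite-range dependence, its clusters are a.s.\ finite.

Fix $J'$ and work on the event that it is a chain. Let $\mathcal C$ be the set of level-$k$ clusters that meet $J'^{(2)}$, let $\bar\omega$ be their total weight, and let $\alpha$ be the number of atypical cells that meet $J'^{(2)}$. The four boxes flanking $J'$ are good, so any cluster that meets them is short. In particular, all clusters of $\mathcal C$ lie in $J'^{(3)}$. These data, and the costs $\gamma(\Gamma)$ for $\Gamma\in\mathcal C$, are the same for all admissible drifts that agree with $b$ on $J'^{(5)}$. The crossing estimates below therefore bound the supremum that defines $\gamma'(J')$.

At least $|J'|/20$ boxes of $J'$ are bad. An atypical cell can affect at most $4$ of them, and a cluster $\Gamma$ at most $8\omega(\Gamma)$. Hence
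\begin{equation}\label{eq:size}
|J'|\le160(\alpha+\bar\omega),\qquad\omega(J')\le\max\big(1,(\alpha+\bar\omega)/2\big).
\end{equation}

\emph{A general bound on the cost.} We claim that
\begin{equation}\label{eq:cost}
\gamma'(J')\le\sum_{\Gamma\in\mathcal C}\gamma(\Gamma)+C_1(\alpha+\bar\omega)\log N ,\qquad C_1=C_1(H).
\end{equation}
We construct a route across $J'^{(1)}$ in either direction. If an endpoint lies in some $\Gamma^{(1)}$, we extend the route to include this short interval. Each $\Gamma^{(1)}$ on the route is crossed at cost at most $\gamma(\Gamma)$. In the gaps between them we use, from the point $x$, a move of size
\[
d(x)=\min\Big\{c_2T'^H,\ \min_{\Gamma\in\mathcal C}\max\big(T^H,\tfrac12\dist(x,\Gamma)\big),\ \min_{O}\tfrac12\max\big(t_{j_O+2}^H,\dist(x,O)\big)\Big\},
\]
and we stop at the end of the gap. Here $c_2=c_2(H)$ is small, and $O$ runs over the $\alpha$ atypical cells, with indices $j_O$.

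These moves are allowed in~\eqref{eq:move}. An obstacle at distance at least $2d(x)$ from $x$ is at distance at least $d(x)$ from the segment. If a cluster is closer, then $d(x)=T^H$, and the whole gap is at distance at least $T^H$ from the cluster. If a cell $O$ is closer, then $j(d(x))<j_O$, so $O$ is not among the cells that make up $\Ob_{j(d(x))}$.

The function $d$ is $\frac12$-Lipschitz, and a cell $O$ has length at most $t_{j_O+2}^H$. So the number of moves is at most
\[
\#\mathcal C+1+2\int_{\text{gaps}}\frac{dx}{d(x)}\le C|J'|+C(\#\mathcal C+\alpha)\log N .
\]
A move that is stopped at a cluster has size $T^H$, so the sizes add up to at most three times the length of the route. A move of size $d$ takes time at most $c_2^{1/H-1}T'^{1-H}d$. Crossing a cluster takes time at most $T^{1-H}$ per unit length. For small $c_2$, the total time is therefore at most $(|J'|+2)T'$. Now~\eqref{eq:glue} and~\eqref{eq:size} give~\eqref{eq:cost}.

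\emph{First case: $\alpha=0$ and $\bar\omega<2$.} Then $\mathcal C$ consists of one short cluster $\Gamma$. It is not cheap, because $J'$ contains a bad box. So $\Gamma\subset J'$, $\Gamma$ is isolated, and $|J'|\le4$. Use~\eqref{eq:gate} at a scale $S$ equal to a small constant times $T'$, for which $2^i\ge cN^{5c_1}$. Complete the route with a bounded number of moves of size $S^H/2$. The total time is at most $2T'$, and
\[
\gamma'(J')\le\big(\gamma(\Gamma)-5c_1\log N\big)_++C\le\gamma(\Gamma)-\tfrac12c_1\log N .
\]
There are at most $CN$ possibilities for $\Gamma$. By (H3), this case contributes to $\mathbf E[e^{\lambda'\gamma'(J')};J'\text{ is a chain}]$ at most $CN^{1-c_1\lambda_0/4}p=CN^{-3}p$. This is at most $p'/2$, since $p'\ge p^{1+2a}=p/N$. Here $\omega(J')=1$.

\emph{Second case: $\alpha\ge1$ or $\bar\omega\ge2$.} By~\eqref{eq:size} and the choice of $M$ and $a$,
\[
p'^{-\omega(J')}\le p^{-0.6\bar\omega-2\alpha},\qquad N^{C_1\lambda_0}\le p^{-0.1},\qquad1\le p^{|J'|/1600-0.1(\alpha+\bar\omega)}.
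\]
Together with~\eqref{eq:cost}, these bounds give
\begin{equation}\label{eq:holder}
e^{\lambda'\gamma'(J')}p'^{-\omega(J')}\le p^{|J'|/1600}\;p^{-3\alpha}\prod_{\Gamma\in\mathcal C}e^{\lambda'\gamma(\Gamma)}p^{-0.8\omega(\Gamma)} .
\end{equation}
We apply H\"older's inequality with the conjugate exponents $\log n$ and $\lambda/\lambda'\le\frac98$.

The cells that meet $J'^{(2)}$ split into at most $4\Lambda$ independent families, each with at most $C|J'|N$ members. Each cell is typical w.o.p., while $p^{-12\Lambda\log n}=e^{O(\log^2n)}$. H\"older's inequality over the families gives $\mathbf E[p^{-3\alpha\log n}]\le e^{|J'|}$.

For the product, we sum over the possible values of $\mathcal C$. Distinct clusters are at least $20$ boxes apart. The variable $e^{\lambda\gamma(J)}1_{J\text{ is a chain}}$ depends only on $b$ in $J^{(5)}$, so the expectation factorizes. By (H3),
\[
\mathbf E\Big[\prod_{\Gamma\in\mathcal C}e^{\lambda\gamma(\Gamma)}p^{-0.9\omega(\Gamma)};J'\text{ is a chain}\Big]\le\prod_{J\subset J'^{(3)}}\big(1+p^{0.1\omega(J)}\big)\le e^{C|J'|Np^{0.1}}\le e^{|J'|}.
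\]
The expectation of~\eqref{eq:holder} over the second case is thus at most $(ep^{1/1600})^{|J'|}\le\frac12$. Adding the two cases proves (H3) at level $k+1$ and completes the induction.

\subsubsection{Proof of Theorem~\ref{th:main}}

Since $|\mu_{k+1}-\mu_k|\le n_k^{-9}$, the sequence $\mu_k$ converges to a limit $\mu_\infty$ with $|\mu_\infty-1|\le2n_0^{-9}$. Let $t$ be a large power of two, and take the level for which $t\in[T,T']$. With $\mathbf P$-probability at least $1-CN^2p$, no bad box or atypical cell lies within $NT'^H$ of the origin. W.o.p., $\sup_{[0,t]}|B|\le nt^H$. Applying~\eqref{eq:free} with $t/t_j\in[n^2,n^3)$, we find
\[
\mathbb P\big(\Delta_t^{\mu_\infty}(0)>2/n\big)\le N^{-90}.
\]
By~\eqref{eq:speed}, the $L^2(\mathbb P)$ norm of $\Delta_t^{\mu_\infty}(0)$ is $O(n^4)$. Cauchy--Schwarz then gives $\mathbb E\Delta_t^{\mu_\infty}(0)\le3/n$.

Since $n\ge t^{1/K_1}$, we obtain the $L^1$ bound with $\kappa=1/K_1$. The almost sure bound follows from the Borel--Cantelli lemma along powers of two. Other times follow by rounding up. Undoing the normalization gives the theorem with $\mu=\mu_\infty$. As $\sigma\to\infty$ we may let $n_0\to\infty$, so $\mu\to1$. \qed

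\subsection{Sharpness of the threshold}\label{app:sharp}

The argument is a change of measure in the spirit of~\cite{ccfs}. A small constant force can be attributed either to the landscape or to the noise, and the two choices give incompatible predictions.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We return to the original equation~\eqref{eq:X}. Suppose that the convergence holds for some $\mu\neq0$. Choose $K$ with $P(|\mu|\sigma\sup_{[0,1]}|B|\le K)\ge\frac12$. Put $\ell=(K+1)t^H$ and $\delta=t^{H-1}$.

Consider the Poisson points whose marks enter $f'$ on $[-\ell,\ell]$. A point at height $h$ is the lowest in some strip with probability at most $2e^{-h/4}$. By the ergodic theorem, there are almost surely $O(\ell)$ such points. Subtract $\delta$ from their marks, and let $\tilde X$ be the solution in the modified landscape. On $[-\ell,\ell]$ its drift is $-f'+\delta$.

Since $H\le\frac23$, we have $\ell\delta^2=O(t^{3H-2})=O(1)$. The density of the marks has a continuously differentiable square root with compact support. Its location family is therefore differentiable in quadratic mean, and shifting $O(\delta^{-2})$ independent marks by $\delta$ gives a contiguous sequence of laws~\cite[Chapters 6 and 7]{vdv}. We apply this conditionally on the Poisson points. It follows that
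\[
t^{-H}\sup_{s\le t}|\tilde X_s-\mu\sigma B_s|\to0\qquad\text{in probability.}
\]

Next, let $\hat X$ solve~\eqref{eq:X} in the original landscape, with noise $\sigma B_s+\delta s$. In units of $t$, this shifts $B$ by the fixed function $s/\sigma$. That function belongs to the Cameron--Martin space of fBM on $[0,1]$ for every $H$~\cite{nvv}. By absolute continuity,
\[
t^{-H}\sup_{s\le t}|\hat X_s-\mu\sigma B_s-\mu\delta s|\to0\qquad\text{in probability.}
\]
Thus $t^{-H}(\hat X_t-\tilde X_t)\to\mu\ne0$ in probability. However, with probability at least $\frac12-o(1)$, the path $\tilde X$ stays in $[-\ell,\ell]$ up to time $t$, and then $\tilde X_t=\hat X_t$. This is a contradiction.
\end{proof}

\end{document}
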